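# Optimal strategy-updating rules for nonsmooth noncooperative games with bounded curl and discrete-time communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash equilibrium seeking by double-integrator agents is studied for strongly monotone games whose costs need not be differentiable. Three constants describe the game: the monotonicity modulus $w$, the coupling strength $\theta$, and a bound $\gamma$ on the curl of the pseudo-gradient. First, we show that the kinks of a piecewise smooth monotone game contribute to neither $\theta$ nor $\gamma$. Then, we determine the exact damping threshold for subgradient play and design a rule that removes its dependence on $w$. With periodic communication over a graph of diameter $D$, this rule reaches accuracy $\varepsilon$ in
$$O\Big(D\,\frac{\sqrt{\theta(w+\gamma)}}{w}\,\log\frac1\varepsilon\Big)$$
rounds. The bound is global, requires no potential function or splitting of the game, and interpolates between the Nesterov and extragradient rates. A matching lower bound holds for all span rules, whether periodic or event-triggered.

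## I. Introduction

Distributed Nash equilibrium (NE) seeking asks selfish agents to reach an equilibrium by exchanging information with their neighbors. Consensus-based gradient dynamics were developed in [1], [2], and agents with inertia were treated in [3], [4]. Cai, Xiao, Wei and Fang [5] combined three requirements: double-integrator dynamics, nondifferentiable costs, and communication at discrete times. Their aim was to use communication resources efficiently.

However, two questions remain. The first is which nonsmooth games can be handled. In [5] the subdifferential map is assumed to be Lipschitz. A subdifferential is a singleton on a dense set, so this assumption excludes kinks. The second question is how much communication is needed.

For strongly monotone games, extragradient-type methods need a number of steps proportional to the condition number [6]. Networked and decoupled methods are studied in [7], [8]. In potential games, momentum reduces this number to its square root [9]. Outside that class, faster rates are known when the operator is supplied as a gradient plus a monotone remainder [10], for two-player zero-sum games [11], and for linear problems or locally near the equilibrium [12]. Momentum flows for nonpotential operators were analyzed in continuous time under conditions such as cocoercivity [13], [14]. To our knowledge, no global accelerated bound in terms of the curl was known for general nonlinear games, even smooth ones.

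The main contributions are as follows.

1) The optimal number of communication rounds per digit of accuracy is shown to be of order $D\chi$, where
$$\chi=\sqrt{\theta(w+\gamma)}/w .$$
A periodic rule with fixed gains attains this order (Theorem 4), and no span rule improves on it (Theorem 5). It is smaller than the order $D\theta/w$ of extragradient methods whenever $w+\gamma\ll\theta$.

2) With continuous communication, subgradient play with damping $k$ converges in every game of the class if and only if $k^2w>\gamma^2$. Without a curl bound, one game defeats every $k$ (Theorem 2). With one additional filter, $k^2>8\gamma$ suffices however small $w$ is (Theorem 3).

3) For piecewise smooth monotone games, $\theta$ and $\gamma$ are bounded by the mixed derivatives of the smooth pieces (Theorem 1). All the rates are therefore independent of the number and size of the kinks.

Section II formulates the problem. Sections III and IV treat continuous-time and discrete-time communication. Section V gives an example, and Section VI concludes.

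*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathrm i$ is the imaginary unit. Subscripts $i,j$ on a strategy profile denote agents' blocks. $\mathcal H^m$ is the $m$-dimensional Hausdorff measure.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

There are $N\ge2$ agents on a connected undirected graph of diameter $D$. Agent $i$ has strategy $x_i\in\mathbb R^n$ and dynamics
$$\dot x_i=v_i,\qquad \dot v_i=u_i ,$$
and it knows only its own cost $J_i(x_i,x_{-i})$. Let $F(x)=\prod_i\partial_{x_i}J_i(x)$.

**Assumption 1.** Each $J_i$ is continuous on $\mathbb R^{Nn}$ and convex in $x_i$. For some $w>0$,
$$(d-d')^T(x-x')\ge w\|x-x'\|^2\qquad\text{for all } d\in F(x),\ d'\in F(x').$$

Under this assumption, $F$ is locally bounded and upper semicontinuous, with nonempty compact convex values. The game has a unique NE $x^*$, characterized by $0\in F(x^*)$.

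For profiles $a,b$, the map $s\mapsto (b-a)^TF(a+s(b-a))$ is nondecreasing, and hence single-valued outside a countable set. Let $I(a,b)$ be its integral over $[0,1]$. Then
$$d_a^T(b-a)\le I(a,b)\le d_b^T(b-a),\qquad d_a\in F(a),\ d_b\in F(b). \tag{1}$$

**Assumption 2 (bounded curl).** For all $a,b,c$,
$$|I(a,b)+I(b,c)-I(a,c)|\le\gamma\|b-a\|\,\|c-b\|.$$

The left side is the circulation of $F$ around a triangle. If $F$ is continuously differentiable, Stokes' theorem gives Assumption 2 with $\gamma=\sup\frac12\|\nabla F-\nabla F^T\|$. Potential games [15] have $\gamma=0$.

**Assumption 3 (coupling).** For all $x,y$ and all $\hat d\in\prod_i\partial_{x_i}J_i(x_i,y_{-i})$,
$$\operatorname{dist}(\hat d,F(x))\le\theta\|x-y\|.$$

Enlarging $\theta$ if necessary, we take $\theta\ge3(w+\gamma)$ in Section IV.

**Remark 1.** Assumption 3 restricts only the influence of opponents. Related conditions are discussed in [16]. An $L$-Lipschitz $F$ satisfies it with $\theta=2L$. Adding any finite convex function of $x_i$ to $J_i$ preserves Assumptions 1–3 with the same constants.

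### B. Preliminaries

The curl bound enters the analysis only through the following lemma.

**Lemma 1.** Under Assumptions 1 and 2, for all $a,b,c$ and $d\in F(c)$,
$$I(a,c)-I(a,b)\le d^T(c-b)+\gamma\|b-a\|\,\|c-b\|. \tag{2}$$
Along a $C^1$ curve, $I(a,x(t))$ is locally Lipschitz, and for almost every $t$ and all $d\in F(x(t))$,
$$\tfrac{d}{dt}I(a,x)\le d^T\dot x+\gamma\|x-a\|\,\|\dot x\|. \tag{3}$$

*Proof:* Inequality (2) follows from (1) and Assumption 2. Local boundedness of $F$ then gives the Lipschitz property. For (3), take $c=x(t)$ and $b=x(t-s)$, divide by $s$, and let $s\downarrow0$. ∎

Call $J_i$ *piecewise smooth* if at every point it equals one of finitely many $C^2$ functions. A piece is *active* where it equals $J_i$.

**Theorem 1.** Suppose that Assumption 1 holds and each $J_i$ is piecewise smooth. Suppose that the mixed Hessian $\nabla_{x_{-i}}\nabla_{x_i}$ of each piece has norm at most $\theta_i$ wherever that piece is active. Let $H$ have blocks $H_{ij}=\nabla_{x_j}\nabla_{x_i}J_i$ for $j\ne i$, and $H_{ii}=0$. Then $H$ exists almost everywhere, and Assumptions 2 and 3 hold with
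$$\gamma=\operatorname{ess\,sup}\tfrac12\|H-H^T\|,\qquad \theta=\Big(\sum_i\theta_i^2\Big)^{1/2}.$$

*Proof:* Fix $i$ and a nonzero direction $e$ with $e_i=0$. We first show that almost every line parallel to $e$ avoids all points where $\partial_{x_i}J_i$ is multivalued. It suffices to treat the compact sets
$$S=\{x:\|x\|\le m,\ \operatorname{diam}\partial_{x_i}J_i(x)\ge1/m\},\qquad m=1,2,\dots$$
We use a covering by Lipschitz graphs, as is customary for monotone maps [17].

Since $F(x)$ is a product, for $x\in S$ it contains a pair of vectors that differ only in block $i$ and are at least $1/m$ apart. Let $\epsilon\le1/(4m)$ and choose a finite $\epsilon$-net among all such pairs. For a pair $(a,b)$ in the net, let $S_{ab}$ consist of the $x\in S$ for which both $a$ and $b$ are within $\epsilon$ of $F(x)$. These closed sets cover $S$. Monotonicity gives
$$|(a-b)^T(x-x')|\le2\epsilon\|x-x'\|,\qquad x,x'\in S_{ab}.$$
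Thus $S_{ab}$ lies in the graph of a $3m\epsilon$-Lipschitz function over the hyperplane $(a-b)^\perp$. In particular, $\mathcal H^{Nn-1}(S)<\infty$.

This hyperplane contains $e$. By the area formula, projection along $e$ multiplies the measure of a Borel subset of the graph by at most $3m\epsilon$. Making the cover disjoint, we find that the projection of $S$ has measure at most $3m\epsilon\,\mathcal H^{Nn-1}(S)$. Letting $\epsilon\to0$ proves the claim.

On a line avoiding these points, $\nabla_{x_i}J_i$ exists and is continuous. At each point it equals the partial gradient of an active piece. Indeed, each directional derivative in $x_i$ agrees with that of some active piece, and $\mathbb R^n$ is not a finite union of proper subspaces. Every convergent sequence on the line has a subsequence using one piece. By continuity, that piece is active at the limit and supplies the gradient there. Hence $\nabla_{x_i}J_i$ has pointwise Lipschitz constant at most $\theta_i$ everywhere on the line, and is $\theta_i$-Lipschitz on it.

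Consequently $x_i\mapsto J_i(x+e)-J_i(x)$ is $\theta_i\|e\|$-Lipschitz for almost every $x_{-i}$, and by continuity for every $x_{-i}$. Directional derivatives are the support functions of subdifferentials. So $\partial_{x_i}J_i(x+e)$ and $\partial_{x_i}J_i(x)$ are within Hausdorff distance $\theta_i\|e\|$, which proves Assumption 3.

Finally, mollify $F$. The diagonal blocks of the resulting Jacobian are Hessians, and hence symmetric. The other blocks are mollifications of those of $H$, by the Lipschitz property just proved. Stokes' theorem gives Assumption 2 for the mollified field. As the mollification scale vanishes, its distance to $F(x)$ tends to zero at every $x$, by upper semicontinuity and convexity of the values. Its line integrals therefore converge to $I$ by dominated convergence. ∎

**Remark 2.** Monotonicity is essential here. It allows opponents to change the size of an agent's kink, but not its location. For example, a common term $|x_1-x_2|$ added to two smooth costs violates Assumption 1.

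## III. Continuous-Time Strategy-Updating Rules

In this section, the current strategies are available to all agents. With exact estimates, the rule of [5] becomes
$$\dot x=v,\qquad \dot v=-kv-d,\qquad d\in F(x),\quad k>0. \tag{4}$$
Solutions of the inclusions in this section exist locally by the properties of $F$. The Lyapunov bounds below make them global.

**Theorem 2.**

(a) Under Assumptions 1 and 2, if $k^2w>\gamma^2$, every solution of (4) converges exponentially to $(x^*,0)$.

(b) If $k^2w\le\gamma^2$, some game satisfying these assumptions has a nonconstant periodic solution.

(c) There is a single game satisfying Assumption 1 that has such a solution for every $k>0$.

*Proof:* (a) Let $\tilde x=x-x^*$. Using the radial potential, a classical device in mechanics [18], set
$$V=I(x^*,x)+\tfrac12\|v\|^2+\tfrac k2\tilde x^Tv+\tfrac{k^2}4\|\tilde x\|^2 .$$
By (3) and $d^T\tilde x\ge w\|\tilde x\|^2$,
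$$\dot V\le-\tfrac k2(\|v\|^2+d^T\tilde x)+\gamma\|\tilde x\|\|v\|\le-\tfrac12\Big(k-\frac{\gamma}{\sqrt w}\Big)(\|v\|^2+d^T\tilde x).$$
By (1), $0\le I(x^*,x)\le d^T\tilde x$. Hence $V$ dominates a positive definite quadratic form and is at most a constant times $\|v\|^2+d^T\tilde x$. Exponential convergence follows.

(b) A continuous strongly monotone planar field is the pseudo-gradient of two scalar agents, whose costs are obtained by integrating $F_i$ in $x_i$. Write $z=x_1+\mathrm ix_2$ and take $F(z)=(w+\mathrm ik\sqrt w)z$. Then $z=e^{-\mathrm i\sqrt w\,t}$ solves (4).

(c) Take $F(z)=z+(1+\mathrm i)z/\sqrt{|z|}$, with $F(0)=0$. In the polar frame, the second term has Jacobian
$$|z|^{-1/2}\begin{bmatrix}1/2&-1\\1/2&1\end{bmatrix},$$
whose symmetric part is positive definite. So Assumption 1 holds with $w=1$. Given $k$, choose $\rho>0$ with $\rho=k\sqrt{1+\rho}$. Then $z=\rho^{-2}e^{-\mathrm i\sqrt{1+\rho}\,t}$ solves (4). ∎

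Large damping is slow: on $F(x)=wx$, rule (4) decays at rate at most $2w/k$. To avoid it, each agent subtracts part of its filtered subgradient:
$$\dot x=v,\qquad \dot v=-kv-d+\tfrac34g,\qquad \dot g=k(d-g),\qquad d\in F(x), \tag{5}$$
with $g(0)\in F(x(0))$. This is a lead compensator, related to the anchor used for first-order agents in [19].

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and $k^2\ge8(w+\gamma)$. Then every solution of (5) satisfies $\|x(t)-x^*\|+\|v(t)\|=O(e^{-wt/(16k)})$.

Since $w$ may be decreased, every $k$ with $k^2>8\gamma$ gives exponential convergence.

*Proof:* Use $kt$ as time, put $q=v/k$, and divide $F,d,g,I,w,\gamma$ by $k^2$. Then $w,\gamma\le1/8$. Define
$$Q(p,q,g)=2\|p+q+\tfrac34g-x^*\|^2+\tfrac78\|g\|^2+g^Tq+2\|q\|^2 .$$
This form is positive definite in $(p-x^*,q,g)$. In the direction $(q,\,-q-d+\frac34g,\,d-g)$, the vector $p+q+\frac34g$ has derivative $-d/4$. Expanding, the derivative of $Q$ in that direction is
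$$-d^T(p-x^*)-4(d-g)^Tq-\tfrac14\|g\|^2-\|q\|^2-\tfrac34\|g+2q\|^2. \tag{6}$$

To cancel the second term, we average Bregman-type gaps over the past, in the spirit of Zames–Falb multipliers [20]. Put $d(0)=g(0)$. Let $\pi_t$ be the probability measure on $[0,t]$ with density $e^{s-t}$ and an atom $e^{-t}$ at zero. Then $g(t)=\int d(s)\,\pi_t(ds)$. Define
$$W(t)=\int\big[I(x(s),x(t))-d(s)^T(x(t)-x(s))\big]\,\pi_t(ds).$$
By (1), $W\ge0$. Let $\dot R=-R+\|q\|$ with $R(0)=0$, so that $\int\|x(t)-x(s)\|\,\pi_t(ds)\le R(t)$. The bracket in $W$ vanishes at $s=t$, so (3) and Fubini's theorem give
$$\dot W\le-W+(d-g)^Tq+\gamma R\|q\|.$$

Let $V=Q(x,q,g)+4W+\frac14R^2$. Using $4\gamma\le\frac12$ and $R\|q\|\le\frac13R^2+\frac34\|q\|^2$, we obtain
$$\dot V\le-w\|x-x^*\|^2-\tfrac14\|g\|^2-\tfrac14\|q\|^2-\tfrac16R^2-4W .$$
Since $Q\le8\|x-x^*\|^2+6\|g\|^2+11\|q\|^2$, it follows that $\dot V\le-\frac w8V$. Undoing the scaling proves the claim. ∎

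**Remark 3.** In Theorem 2 the curl error is proportional to $\|x-x^*\|$, so strong monotonicity has to absorb it. In Theorem 3 it is proportional to the recent displacement $R$, and damping alone absorbs it.

## IV. Distributed Strategy-Updating Rule with Discrete-Time Communication

In one *round*, each agent may broadcast to its neighbors. An *exchange* consists of $D$ rounds, during which each agent releases one vector in $\mathbb R^n$ and relays those it receives. After an exchange, all agents know the $N$ vectors. Messages contain at most $Nn$ numbers, as in [5].

### A. Periodic Communications

Set
$$\lambda=8(w+\gamma),\qquad h=\frac1{20}\sqrt{\frac\lambda\theta}<1,\qquad \tau=\frac{h^2(1+h/4)}{(1+h)^2}\le h^2 .$$
The agents first exchange $x^0=x(0)$ and choose $d^0\in F(x^0)/\lambda$. They set $p^0=x^0$, $q^0=0$ and $g^0=d^0$. In period $\ell\ge1$, agent $i$ performs three steps.

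1) Compute and exchange the prediction
$$y_i^\ell=p_i^{\ell-1}+\frac h{1+h}q_i^{\ell-1}+\frac{3h^2}{4(1+h)^2}g_i^{\ell-1}.$$

2) Compute and exchange the local response
$$x_i^\ell=\arg\min_z\Big\{\frac1\lambda J_i(z,y^\ell_{-i})+\frac1{2\tau}\|z-y_i^\ell\|^2\Big\}.$$

3) Let $d_i^\ell$ be the point of $\partial_{x_i}J_i(x^\ell)/\lambda$ nearest to $\hat d_i^\ell=(y_i^\ell-x_i^\ell)/\tau$. Update block $i$ of
$$\begin{aligned}
g^\ell&=g^{\ell-1}+h(d^\ell-g^\ell),\\
q^\ell&=q^{\ell-1}+h(-q^\ell-d^\ell+\tfrac34g^\ell),\\
p^\ell&=p^{\ell-1}+hq^\ell .
\end{aligned}\tag{7}$$

System (7) is the implicit Euler form of the normalized rule (5), and is solved by scalar divisions. The prediction and correction follow the hybrid proximal extragradient idea [21].

For any period length $T>0$, agent $i$ applies the input
$$u_i(\ell T+sT)=\frac{6-12s}{T^2}\big(x_i^\ell-x_i(\ell T)\big)-\frac{4-6s}{T}v_i(\ell T),\qquad 0\le s<1,\quad \ell\ge0 .$$
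This brings it to rest at $x_i^\ell$ at time $(\ell+1)T$. After the first period, $x(t)$ moves along the segments joining consecutive points $x^\ell$.

**Theorem 4.** Suppose that Assumptions 1–3 hold, and let $e_0=\|\lambda d^0\|/w$. After $(2\ell+1)D$ rounds,
$$\|x^\ell-x^*\|\le5e_0\exp\Big(-\frac{\ell}{1000\,\chi}\Big).$$
Hence $(x(t),v(t))$ converges exponentially to $(x^*,0)$, and $O(D\chi\log(1/\varepsilon))$ rounds give an error at most $\varepsilon e_0$ for $\varepsilon\le1/2$.

*Proof:* Divide the costs and $w,\gamma,\theta$ by $\lambda$. Then $w,\gamma\le1/8$, $\theta h^2=1/400$, and $d^\ell\in F(x^\ell)$. Put
$$\delta^\ell=x^\ell-p^\ell,\qquad a_\ell=h\|d^\ell\|,\qquad s^\ell=x^\ell-x^{\ell-1}=hq^\ell+\delta^\ell-\delta^{\ell-1}.$$

*The error caused by outdated information.* Solving (7) gives $p^\ell=y^\ell-\tau d^\ell$, so $\delta^\ell=\tau(d^\ell-\hat d^\ell)$. Optimality in step 2 gives $\hat d_i^\ell\in\partial_{x_i}J_i(x_i^\ell,y_{-i}^\ell)$. By Assumption 3,
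$$\|d^\ell-\hat d^\ell\|\le\theta\tau\|\hat d^\ell\|\le\|\hat d^\ell\|/400 .$$
Therefore, with $\sigma=1/399$,
$$\|\delta^\ell\|\le\sigma ha_\ell . \tag{8}$$
This also holds for $\ell=0$, since $\delta^0=0$.

*The quadratic term.* Let $Q_\ell=Q(p^\ell,q^\ell,g^\ell)$. The increment of a quadratic function equals its differential at the new point, applied to the step, minus its quadratic part evaluated on the step. The vector $p+q+\frac34g$ changes by $-hd^\ell/4$, so the latter quantity is at least $a_\ell^2/8$. Omitting the superscript $\ell$, (6) yields
$$Q_\ell-Q_{\ell-1}\le-hd^T(p-x^*)-4h(d-g)^Tq-\tfrac h4\|g\|^2-h\|q\|^2-\tfrac18a_\ell^2 . \tag{9}$$

*The memory term.* Let $r=1/(1+h)$. Define probability weights by $\pi_{00}=1$ and, for $\ell\ge1$, by $\pi_{\ell\ell}=1-r$ and $\pi_{\ell j}=r\pi_{\ell-1,j}$ for $j<\ell$. Then $g^\ell=\sum_j\pi_{\ell j}d^j$. Set
$$W_\ell=\sum_{j=0}^\ell\pi_{\ell j}\big[I(x^j,x^\ell)-(d^j)^T(x^\ell-x^j)\big]\ge0 .$$
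Let $R_0=0$ and $R_\ell=r(R_{\ell-1}+\|s^\ell\|)$. By induction, $\sum_j\pi_{\ell j}\|x^\ell-x^j\|\le R_\ell$.

The term $j=\ell$ of $W_\ell$ vanishes. Apply (2) to each other term with $(a,b,c)=(x^j,x^{\ell-1},x^\ell)$. Since $r(d^\ell-g^{\ell-1})=d^\ell-g^\ell$ and $rR_{\ell-1}\le R_\ell$,
$$W_\ell\le rW_{\ell-1}+(d-g)^Ts+\tfrac18R_\ell\|s\|. \tag{10}$$
Moreover, $R_\ell-R_{\ell-1}=\|s\|-hR_\ell$, so
$$\tfrac14(R_\ell^2-R_{\ell-1}^2)\le\tfrac12R_\ell\|s\|-\tfrac h2R_\ell^2 . \tag{11}$$

*Contraction.* Define
$$U_\ell=Q_\ell+\tfrac14R_\ell^2+\tfrac1{16}a_\ell^2,\qquad \Sigma=a_\ell^2+a_{\ell-1}^2,$$
$$\Delta=U_\ell+4W_\ell-U_{\ell-1}-4rW_{\ell-1}.$$
Add (9), four times (10), and (11). Using $d^T(x-x^*)\ge w\|x-x^*\|^2$, we get
$$\Delta\le-hw\|x-x^*\|^2-\tfrac h4\|g\|^2-h\|q\|^2+hR_\ell\|q\|-\tfrac h2R_\ell^2-\tfrac1{16}\Sigma+E,$$
where
$$E=h\|d\|\|\delta^\ell\|+(4\|d\|+4\|g\|+R_\ell)(\|\delta^\ell\|+\|\delta^{\ell-1}\|).$$
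By (8), $h\le1$ and Young's inequality,
$$\begin{aligned}E&\le\sigma a_\ell^2+\sigma(4a_\ell+4h\|g\|+hR_\ell)(a_\ell+a_{\ell-1})\\&\le\sigma\big(12\Sigma+2h\|g\|^2+\tfrac h2R_\ell^2\big).\end{aligned}$$
Since $12\sigma<1/32$ and $R_\ell\|q\|\le\frac13R_\ell^2+\frac34\|q\|^2$,
$$\Delta\le-h\big(w\|x-x^*\|^2+\tfrac15\|g\|^2+\tfrac14\|q\|^2+\tfrac17R_\ell^2\big)-\tfrac1{32}a_\ell^2 .$$
On the other hand, substituting $p=x-\delta$ and using (8) gives
$$U_\ell\le8\|x-x^*\|^2+6\|g\|^2+11\|q\|^2+\tfrac14R_\ell^2+a_\ell^2 . \tag{12}$$
Hence $\Delta\le-\rho U_\ell$, where $\rho=hw/8\le h/64$. The function $V_\ell=(1+\rho)U_\ell+4W_\ell$ therefore satisfies
$$V_\ell\le U_{\ell-1}+4rW_{\ell-1}\le\frac{V_{\ell-1}}{1+\rho}.$$
As $W_0=0$, we conclude that $U_\ell\le(1+\rho)^{-\ell}U_0$.

*The distance to the NE.* Put $\zeta=p+q+\frac34g-x^*$. Then
$$U_\ell\ge2\|\zeta\|^2+\tfrac38\|g\|^2+\tfrac32\|q\|^2+\tfrac1{16}a_\ell^2 .$$
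Since $x-x^*=\zeta-q-\frac34g+\delta$, the Cauchy–Schwarz inequality and (8) give $\|x^\ell-x^*\|^2\le3U_\ell$. Also $\|x^0-x^*\|\le e_0$ and $\|d^0\|\le e_0/8$, so (12) gives $3U_0\le25e_0^2$. Finally, $\rho=1/(160\sqrt8\,\chi)$ and $\chi\ge1$ imply $\frac12\log(1+\rho)\ge1/(1000\chi)$. ∎

**Remark 4.** The proof uses step 2 only to obtain (8). If $F$ is $L$-Lipschitz, one may take $\theta\ge L$ and replace that step by $x^\ell=y^\ell-\tau F(y^\ell)/\lambda$. Thus a strongly monotone equation with curl at most $\gamma$ is solved with $O(\sqrt{L(w+\gamma)}\,w^{-1}\log(1/\varepsilon))$ evaluations of $F$ alone. For two-player zero-sum games, this order was obtained in [11] up to additional logarithmic factors.

### B. A Lower Bound Covering Event-Triggered Communications

We use a span model of the kind in [8], [9], and allow unlimited local computation.

**Definition 1.** In a *span rule*, agent $i$ keeps a subspace $\mathcal V_{ij}\subset\mathbb R^n$ for each agent $j$, initially $\{0\}$. Its strategy lies in $\mathcal V_{ii}$.

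- Between rounds, it may repeatedly choose $y\in\prod_j\mathcal V_{ij}$ and enlarge $\mathcal V_{ii}$ by an element of $\partial_{x_i}J_i(y)$, or by the minimizer of $J_i(\cdot,y_{-i})+\frac\beta2\|\cdot-y_i\|^2$ for any $\beta\ge0$.
- In a round, it may add its neighbors' subspaces for agent $j$ to $\mathcal V_{ij}$, for every $j$.

The round times are arbitrary. For an event-triggered rule, every instant at which some agent broadcasts counts as one round. When started at the origin, the sampled rules of [5] and the rule above are span rules.

**Theorem 5.** Let $w>0$, $\gamma\ge0$ and $\theta\ge3(w+\gamma)$. For every graph of diameter $D$, every $m\ge0$ and all sufficiently large $n$, there is a quadratic game satisfying Assumptions 1–3, with $x^*\neq0$, on which every span rule satisfies, after $m$ rounds,
$$\|x-x^*\|\ge\frac12\exp\Big(-\frac{13\,(1+m/D)}{\chi}\Big)\|x^*\|.$$

*Proof:* We reduce the claim to polynomial approximation on a complex spectrum, as in [12]. Put $L=\theta/3$ and $\eta=\sqrt{2(w+\gamma)/L}\le\sqrt2$, and define
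$$\psi(z)=w-L\frac{(1-z)^2}{z}-\gamma\frac{1-z}{1+\eta-z}.$$
For $|z|=1$, let $u=1-z$. Then $-u^2/z=|u|^2=2\operatorname{Re}u$, and
$$\Big|\frac u{u+\eta}\Big|\le1,\qquad 0\le\operatorname{Re}\frac u{u+\eta}=\frac{(1+\eta/2)|u|^2}{|u+\eta|^2}\le\frac{2|u|^2}{\eta^2}.$$
Hence, on the unit circle,
$$w\le\operatorname{Re}\psi\le w+4L,\qquad|\operatorname{Im}\psi|\le\gamma. \tag{13}$$

Since $\psi(1)=w$ and $\psi(z)\to-\infty$ as $z\downarrow0$, there is a zero $z_0=e^{-b}$ with $b>0$. From $(1-z_0)^2/z_0\ge b^2$ we get $b\le\sqrt{w/L}\le\min\{1,\eta\}$. Then $b/2\le1-z_0\le\eta$, and $\psi(z_0)=0$ gives $\gamma b\le4w\eta$. Adding $wb\le w\eta$,
$$b\le\frac{5w\eta}{w+\gamma}\le\frac{13}{\chi}. \tag{14}$$

Let $\Pi$ be the cyclic shift on $\mathbb R^n$, and $\mathbf e$ the first coordinate vector. Define the real quantities
$$A=\psi(\Pi),\quad \xi=(I_n-z_0\Pi)^{-1}\mathbf e,\quad c=A\xi,\quad \alpha=w+2L,\quad B=\alpha I_n-A .$$
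Choose agents 1 and 2 at distance $D$, with
$$J_1=\tfrac\alpha2\|x_1\|^2-x_1^T(Bx_2+c),\qquad J_2=\tfrac\alpha2\|x_2\|^2-x_2^T(Bx_1+c).$$
Every other agent has cost $\frac w2\|x_i\|^2$.

The Jacobian of $(F_1,F_2)$ is normal, with eigenvalues $\psi(z)$ and $2\alpha-\psi(z)$ for $z^n=1$. By (13), Assumptions 1 and 2 hold. Assumption 3 holds because $\|B\|\le2L+\gamma\le\theta$. The NE has $x_1^*=x_2^*=\xi$ and all other blocks zero.

The local operations of agent 1 add only vectors in $\mathcal V_{11}+B\mathcal V_{12}+\operatorname{span}\{c\}$. Moreover, $\mathcal V_{12}$ is contained in the space $\mathcal V_{22}$ of $D$ rounds earlier, and is $\{0\}$ before round $D$. The same holds with the agents interchanged. By induction, after $m$ rounds both strategies lie in
$$\operatorname{span}\{c,Ac,\dots,A^{K-1}c\},\qquad K=1+\lfloor m/D\rfloor .$$
Each of $\xi-x_1$ and $\xi-x_2$ is therefore of the form $P(A)\xi$, where $P$ is a polynomial with $\deg P\le K$ and $P(0)=1$.

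Diagonalizing $\Pi$ gives
$$\|P(A)\xi\|^2=\frac1n\sum_{z^n=1}\frac{|P(\psi(z))|^2}{|z-z_0|^2}.$$
As $n\to\infty$, this quadratic form in the coefficients of $P$ converges to the corresponding mean over the unit circle, which is positive definite. For large $n$, it is thus at least half of that mean for all such $P$ simultaneously. Likewise, $\|\xi\|^2\le2/(1-z_0^2)$ for large $n$.

The function $z^KP(\psi(z))$ is analytic on the closed unit disc and equals $z_0^K$ at $z_0$. By the Poisson formula and Jensen's inequality, the mean is at least $z_0^{2K}/(1-z_0^2)$. Hence $\|P(A)\xi\|\ge\frac12z_0^K\|\xi\|$, and (14) completes the proof. ∎

**Remark 5.** Theorems 4 and 5 show that, in the worst case, no triggering mechanism improves the exponent per round of the periodic rule by more than a constant factor within the span class. The lower bound does not cover methods that are given a separate oracle for a potential part of the game, as in [10].

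## V. Example

Consider a Cournot game with $N\ge6$ scalar strategies. Each producer pays for deviating from a nominal output $c_i$, at a price that depends on another producer:
$$J_i=(2+\sin x_{i+1})\,|x_i-c_i|+\tfrac12x_i^2-\Big(p_0-\sum_jx_j\Big)x_i,\qquad x_{N+1}=x_1 .$$
This game has no exact potential. Its costs are not sums of a private convex term and a smooth term, because the size of each kink depends on an opponent.

The smooth part of $F$ has Jacobian $2I_N+\mathbf 1\mathbf 1^T$. The nonsmooth part contributes at least
$$-\sum_i|x_{i+1}-x'_{i+1}|\,|x_i-x_i'|\ge-\|x-x'\|^2$$
to the monotonicity inequality, so $w=1$ is valid. Also $H=\mathbf 1\mathbf 1^T-I_N+C$, where $C$ is a cyclic shift with weights in $[-1,1]$. Theorem 1 therefore allows $\gamma=1$. Assumption 3 holds directly with $\theta=(N-1)+1=N$.

Thus $\chi=\sqrt{2N}$. Theorem 4 guarantees one digit of accuracy per $O(D\sqrt N)$ rounds, whereas the standard extragradient guarantee is $O(DN)$. The numerical constants have not been optimized.

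## VI. Conclusions

For strongly monotone games with nonsmooth costs, the optimal communication cost of span rules is of order $D\sqrt{\theta(w+\gamma)}/w$ rounds per digit. Double-integrator agents attain it with fixed gains and periodic communication. The curl also determines the exact damping threshold of subgradient play, and the kinks of piecewise smooth monotone games affect neither result. It remains open whether the same rate can be reached without knowing $\gamma$ and $\theta$, and whether agents can do better in nonlinear games by also exchanging derivatives of their costs with respect to their opponents' strategies.
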